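\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Learning L\'evy density from snapshots under unknown bounded drift and diffusion: a sharp tail criterion and minimax rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the L\'evy measure of a jump diffusion on $\R^d$ can be learned from its one-time marginals if the drift and the diffusion are unknown bounded adapted processes. For radial nonincreasing L\'evy densities $\phi$ with $r^{-1}\log\phi(r)$ eventually monotone, the answer is decided by the integral $\int_1^\infty r^{-3}\log(1/\phi(r))\,dr$. If it diverges and the initial law is sub-Gaussian, a single snapshot determines $\phi$. If it converges, a Brownian motion with such jumps is reproduced, at all times after any prescribed positive time, by a different L\'evy density and an arbitrarily small time-dependent drift. The uniqueness half needs no symmetry or density, only a tail bound. It yields the joint identifiability of a nondegenerate L\'evy measure, a constant nondegenerate diffusion matrix, and a time-dependent gradient drift that is linear up to a bounded term. In dimension one, we also find the minimax sup-norm rate, on compact intervals away from the origin, for estimating an $s$-H\"older L\'evy density from $n$ independent samples. It is $(\log\log n)^{-s}$ for bounded jumps and $(\log\log\log n)^{-s}$ for Gaussian tails.
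\end{abstract}
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
We study the recovery of the L\'evy measure $\nu$ of the noise in the SDE on $\R^d$
\begin{equation}\label{eq:SDE}
dX_t=\big(b^0(t,X_t)+b_t\big)\,dt+\sigma_t\,dB_t+dL_t
\end{equation}
from snapshots, that is, from the laws $p_t$ of $X_t$ at some times or from independent samples of these laws. Here $B$ is a Brownian motion and $L$ is a L\'evy process with triplet $(0,0,\nu)$, both relative to one filtration. The coefficients $b_t$ and $\sigma_t$ are bounded, progressively measurable and \emph{unknown}. They may depend on time, on the state, on the past and on hidden variables. The reference drift $b^0$ is a locally bounded Borel function, which is zero unless we say otherwise.

Snapshots are the natural data when individuals cannot be tracked or are destroyed by the measurement. In such experiments the drift and the diffusion are seldom known. One therefore needs to know whether a fitted jump law is a property of the system or a compensation for an error in the other coefficients.

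When a trajectory is available, the jumps are learned from its increments; see \cite{CG09} for high-frequency data and \cite{LD21} for nonlocal Kramers--Moyal formulas. For a L\'evy process sampled at low frequency, a Brownian component slows the rates to powers of $\log n$ \cite{NR09,Gug09}. Snapshots of \eqref{eq:SDE} contain no increments, so these methods do not apply.

For density data, Chen et al.\ \cite{CYDK} fit the nonlocal Fokker--Planck equation by neural networks. Yang, Lu, Gao, Wei and Duan \cite{YLGWD}, whose paper is our starting point, estimate a compactly supported L\'evy density by adaptive RKHS regression, in dimension one and with known drift and diffusion. They name higher dimensions and the joint recovery of all three components as further directions. The related theory of learning kernels in operators \cite{ZWL25,WLY26} also takes the rest of the equation as known. Without jumps, the flow of marginals determines a time-dependent gradient drift if the diffusivity is known \cite{LZKS}. It determines an autonomous gradient drift together with a constant diffusivity exactly when it is not stationary \cite{Guan}, and smooth autonomous elliptic coefficients for a generic initial density \cite{YL26}. For linear equations with non-Gaussian noise, the identification of the drift from the stationary law is studied in \cite{RH26}. We know of no earlier criterion for identifying $\nu$ when the local coefficients are unknown and nonparametric.

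The obstacle is easy to see. Adding an even density $\dv k$ to $\nu$ adds the term $\dv(k*p_t)$ to the Fokker--Planck equation. This term is cancelled by the extra drift
\begin{equation}\label{eq:fake}
\beta(t,x)=\frac{k*p_t(x)}{p_t(x)} .
\end{equation}
Devices of this kind are familiar from mimicking and targeting constructions \cite{Gy86,EK03}. So some restriction on the size of a time-dependent drift is unavoidable, and the question is whether \eqref{eq:fake} can be bounded.

In this work we show that the answer depends on the tail of $\nu$. For a sub-Gaussian initial law and a radial L\'evy density $\phi$ with a regular monotone tail, one snapshot determines $\phi$, whatever the bounded coefficients are, if and only if
\begin{equation}\label{eq:crit}
\int_1^\infty\frac{\log(1/\phi(r))}{r^3}\,dr=\infty .
\end{equation}
Bounded jumps and Gaussian jumps satisfy \eqref{eq:crit}. Laplace, tempered stable and stable jumps do not. In particular, the two test densities $e^{-|y|^2}$ and $e^{-2|y|}$ of \cite{YLGWD}, taken without truncation, lie on opposite sides.

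The same integral also gives the statistical rate. With $n$ samples in dimension one, the finest frequency of $\phi$ that can be resolved is obtained by capping the numerator in \eqref{eq:crit} at $\log\log n$.

Our contributions are the following.
\begin{itemize}
\item Under a tail bound on $\nu$, one snapshot determines $\nu$ if the initial law is sub-Gaussian, and two snapshots do so if the first has all exponential moments (Theorem \ref{thm:unique}). This holds in every dimension, for any activity of small jumps. For gradient drifts that are linear up to a bounded term, constant diffusion matrices and nondegenerate noise, all three components are identifiable (Corollary \ref{cor:joint}).
\item The tail bound is sharp among regular radial densities. Beyond it we construct distinct models with equal marginals, with a time-dependent drift from any initial law and with an autonomous drift at equilibrium (Theorem \ref{thm:non} and Corollary \ref{cor:iff}).
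\item In dimension one we prove matching upper and lower minimax bounds, for H\"older densities under every regular superexponential tail envelope (Theorem \ref{thm:rate}).
\end{itemize}

The tools are classical, and we indicate their origin. Entire functions have long been used to prove uniqueness for infinitely divisible laws, as in Ibragimov's theorem on laws that agree on a half-line \cite{Ibr77}. Gaussian tail conditions on L\'evy measures occur in the factorization theory of Linnik and Ostrovskii \cite{LO77}, and a growth condition on Laplace transforms gives identifiability in deconvolution with unknown noise \cite{GLL22}. Our two tail conditions parallel those of Carleman and Krein in the moment problem. Uniqueness rests on the logarithmic integral of a bounded analytic function \cite{Koo}, applied in a quadrant. The counterexamples combine Ingham's product \cite{Ing34} with a saddle-point estimate \cite{Dan54}.

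Section \ref{sec:id} treats identifiability, Section \ref{sec:rate} treats sample ensembles, and Section \ref{sec:concl} concludes. The lemmas are proved in Appendix \ref{app}.

\paragraph{Preliminaries and notations.} The letters $c,C$ denote positive constants that may change from line to line.

\noindent\textbf{Models:} A \emph{model} is a weak solution of \eqref{eq:SDE} in which $|b_t|+|\sigma_t|$ is bounded by a deterministic constant. The objects of a second model carry tildes. The generator of $L$ is
\[
\mathcal A_\nu f(x)=\int\big[f(x+y)-f(x)-\mathbf 1_{\{|y|\le1\}}\,y\cdot\nabla f(x)\big]\,\nu(dy).
\]

\noindent\textbf{Light measures:} A probability measure or L\'evy measure $m$ is \emph{light} if $\int_{|y|>1}e^{c|y|}m(dy)<\infty$ for all $c$. For light $p_t$ and $\nu$ we put
\[
\Lambda_t(\theta)=\log\int e^{\theta\cdot x}p_t(dx),\qquad
\psi_\nu(z)=\int\big(e^{z\cdot y}-1-z\cdot y\big)\,\nu(dy),\qquad \theta\in\R^d,\ z\in\mathbb C^d .
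\]
The dot product is bilinear. The function $\psi_\nu$ is entire and determines $\nu$, and we extend the notation linearly to differences of light L\'evy measures. The law $p_0$ is \emph{sub-Gaussian} if $|\Lambda_0(\theta)|\le C(1+|\theta|^2)$. This covers Gaussian laws and all compactly supported laws.

\noindent\textbf{Factors:} A law $\gamma$ is a \emph{factor} of $q$ if $q=\gamma*q'$ for a probability measure $q'$.

\begin{table}[H]
\centering
\caption{Further notations}
\begin{tabular}{ll}
\toprule
$\widehat m(\xi)=\int e^{i\xi\cdot x}m(dx)$ & Fourier transform\\
$\|m\|$, $S_\#m$ & total variation norm, image of $m$ under $x\mapsto Sx$\\
$\Psi$ & exponent of $B+L$, so that $\E e^{i\xi\cdot(B_t+L_t)}=e^{t\Psi(\xi)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Identifiability of the L\'evy measure}\label{sec:id}
\subsection{Main results}
Uniqueness requires only an upper bound on the tail of the true L\'evy measure.

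\begin{assumption}[Thin tail]\label{H1}
There is a nondecreasing $a:(0,\infty)\to[0,\infty]$ such that $\nu(|y|>r)\le e^{-ra(r)}$ for all large $r$, and $\int_1^\infty a(r)r^{-2}dr=\infty$.
\end{assumption}

This forces $a(r)\to\infty$, so $\nu$ is light. Nothing is assumed about the competing measure $\tilde\nu$, and the diffusion may be degenerate.

\begin{theorem}[Uniqueness]\label{thm:unique}
Consider two models, where $\nu$ satisfies Assumption \ref{H1}. Let $A,\tilde A$ denote symmetric matrices. Then $\nu=\tilde\nu$ in each of the following cases.
\begin{itemize}
\item[(i)] \emph{Two snapshots.} We have $b^0=\tilde b^0=Ax$, the marginals agree at two times $t_1<t_2$, and $p_{t_1}$ is light.
\item[(ii)] \emph{One snapshot.} We have $b^0=\tilde b^0=Ax$, the laws $p_0,\tilde p_0$ are sub-Gaussian but possibly different, and the marginals agree at one time $T>0$.
\item[(iii)] \emph{Unknown linear part.} We have $b^0=Ax$ and $\tilde b^0=\tilde Ax$, the laws $p_0,\tilde p_0$ are sub-Gaussian, the support of $\nu$ spans $\R^d$, and the marginals agree at three distinct equally spaced times. In this case also $A=\tilde A$.
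\item[(iv)] \emph{Any common reference drift.} We have $b^0=\tilde b^0$, and the marginals agree and are light at all times of an open interval. They may be stationary.
\end{itemize}
If $\sigma$ and $\tilde\sigma$ are constant matrices, then moreover $\sigma\sigma^\top=\tilde\sigma\tilde\sigma^\top$ in cases (i), (iii) and (iv).
\end{theorem}

In dimension $d\ge2$ a rotational drift can be invisible in the marginals. For gradient drifts we obtain all three components.

\begin{corollary}[Joint recovery]\label{cor:joint}
Consider two models of the form
\[
dX_t=-\nabla V(t,X_t)\,dt+\sigma\,dB_t+dL_t .
\]
Suppose that in each of them $\sigma$ is a constant invertible matrix, the initial law is sub-Gaussian, $\nabla V$ is continuous, and $\nabla V(t,x)+Ax$ is bounded for some symmetric $A$, which may depend on the model. Let $\nu$ satisfy Assumption \ref{H1}, and let its support span $\R^d$. If $p_t=\tilde p_t$ on an interval $(t_1,t_2)$, then $\nu=\tilde\nu$, $\sigma\sigma^\top=\tilde\sigma\tilde\sigma^\top$, and $\nabla V=\nabla\tilde V$ on $(t_1,t_2)\times\R^d$.
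\end{corollary}

The converse requires only a lower bound on $\nu$.

\begin{assumption}[Thick tail]\label{H2}
There is a nonincreasing $\phi:(0,\infty)\to(0,\infty)$ such that $\nu(dy)\ge\phi(|y|)\,dy$ and $\int_1^\infty r^{-3}\log(1/\phi(r))\,dr<\infty$.
\end{assumption}

\begin{theorem}[Non-uniqueness]\label{thm:non}
Let $\nu$ satisfy Assumption \ref{H2} and let $\varepsilon>0$. In each case below there are a L\'evy measure $\tilde\nu\ne\nu$, differing from $\nu$ by a smooth radial density, and a smooth field $\beta$ with $|\beta|\le\varepsilon$, which have the stated property.
\begin{itemize}
\item[(i)] Let $t_0>0$ and a law $p_0$ be given. Started from $p_0$, the solutions of
\[
dX_t=dB_t+dL_t,\qquad d\tilde X_t=\beta(t,\tilde X_t)\,dt+dB_t+d\tilde L_t
\]
have the same law at every time $t\ge t_0$.
\item[(ii)] Let $\int_{|y|>1}\log|y|\,\nu(dy)<\infty$. The stationary law of $dX_t=-X_t\,dt+dB_t+dL_t$ is also stationary for the autonomous equation $d\tilde X_t=(-\tilde X_t+\beta(\tilde X_t))\,dt+dB_t+d\tilde L_t$.
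\end{itemize}
\end{theorem}

Call $\nu$ \emph{identifiable} if the following holds. Whenever two models with zero reference drift and sub-Gaussian initial laws have the same law at some time $T>0$, and the first has L\'evy measure $\nu$, then so does the second.

\begin{corollary}[Sharp criterion]\label{cor:iff}
Let $\nu(dy)=\phi(|y|)\,dy$ be a L\'evy measure, where $\phi\ge0$ is nonincreasing and $r^{-1}\log(1/\phi(r))\in(-\infty,\infty]$ is monotone for large $r$. Then $\nu$ is identifiable if and only if \eqref{eq:crit} holds.
\end{corollary}

\begin{proof}
If \eqref{eq:crit} fails, Assumption \ref{H2} holds, and Theorem \ref{thm:non}(i) applies with $X_0=0$. If \eqref{eq:crit} holds, then $a_0(r)=r^{-1}\log(1/\phi(r))$ is eventually nondecreasing and tends to infinity. For large $r$,
\[
\nu(|y|>r)\le C\int_r^\infty u^{d-1}e^{-ua_0(r)}du\le e^{-ra_0(r)/2}.
\]
So Assumption \ref{H1} holds, and Theorem \ref{thm:unique}(ii) applies.
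\end{proof}

For example, a tail $\exp(-r^2/\log r)$ is identifiable and a tail $\exp(-r^2/\log^2r)$ is not.

\subsection{Proof of uniqueness}
The proof has two steps. The snapshots determine a Laplace exponent up to a quadratic error, and a thin tail leaves no room for such an error. These steps are the following two lemmas, which are proved in Appendix \ref{app:unique}.

\begin{lemma}[Cumulants]\label{lem:cum}
Let $b^0=Ax$ with $A$ symmetric, let $\tau=t_2-t_1>0$, and let $p_{t_1}$ be light. Then $p_{t_2}$ is light if and only if $\nu$ is light. In that case
\begin{equation}\label{eq:cum}
\Lambda_{t_2}(\theta)-\Lambda_{t_1}(e^{\tau A}\theta)=\psi_{N_\tau}(\theta)+O(1+|\theta|^2),\qquad N_\tau:=\int_0^\tau(e^{uA})_\#\nu\,du .
\end{equation}
The implied constant depends only on $A$, $\tau$, $|\E L_1|$ and the bounds on $b$ and $\sigma$. If $\sigma$ is constant, the error term equals $\frac12\int_0^\tau|\sigma^\top e^{uA}\theta|^2du+O(|\theta|)$.
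\end{lemma}

We state the second lemma in a quantitative form, which will also give the upper bound in Section \ref{sec:rate}.

\begin{lemma}[Low frequencies]\label{lem:key}
Let $\mu$ be a difference of two light L\'evy measures on $\R$. Let $R,\Theta\in(0,\infty)$, and let $\alpha:[R,\infty)\to[0,\Theta]$ be nondecreasing with $J:=\int_R^\infty\alpha(r)r^{-2}dr\ge1$. Suppose that for all $r\ge R$ and $\theta\in[0,\Theta]$,
\begin{equation}\label{eq:keyhyp}
\int y^2|\mu|(dy)\le M,\quad \int y^2e^{\alpha(r)y_+}|\mu|(dy)\le Me^{r\alpha(r)},\quad |\psi_\mu(\theta)|\le M(1+\theta)^2 .
\end{equation}
Then for every real $\chi\in C_c^\infty(0,\infty)$ and every $m\in\mathbb N$,
\[
\Big|\int\chi(y)e^{i\xi y}\mu(dy)\Big|\le CMJ^{-m}\qquad\text{for }|\xi|\le cJ,
\]
where $c=c(\chi,R)$ and $C=C(\chi,R,m)$.
\end{lemma}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\nu$ satisfy Assumption \ref{H1} and let $\tilde\nu$ be light. If $\psi_\nu(\theta)-\psi_{\tilde\nu}(\theta)=O(1+|\theta|^2)$ on $\R^d$, then $\nu=\tilde\nu$.
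\end{proposition}

\begin{proof}
The projections of $\nu$ and $\tilde\nu$ onto a line through the origin, with any mass at $0$ discarded, satisfy the same hypotheses. They determine $\psi_\nu$ and $\psi_{\tilde\nu}$ on that line. So we may take $d=1$. Put $\mu=\nu-\tilde\nu$.

Let $\rho$ be large and $0\le\theta\le a(\rho)-1$. Then $e^{\theta u}\nu(|y|>u)\le e^{-u}$ for $u\ge\rho$, and integration by parts gives $\int_{|y|>\rho}e^{\theta|y|}\nu(dy)\le1+\theta$. Hence $\psi_\nu(\theta)\le C\theta^2e^{\theta\rho}+1+\theta$. Using the hypothesis, we get
\begin{equation}\label{eq:growth}
\psi_\nu(\theta)+\psi_{\tilde\nu}(\theta)\le Ce^{2\theta\rho},\qquad 0\le\theta\le a(\rho)-1,
\end{equation}
with $C$ independent of $\rho$. Fix $R$ so large that \eqref{eq:growth} holds for $\rho\ge R/4$ and that $a(R/4)\ge3$. For $\Theta\ge1$ and $r\ge R$, let $\alpha(r)=\min\{a(r/4)/3,\Theta\}\ge1$.

Comparing Taylor coefficients shows that $y^2e^{\alpha y}\le2(e^{(\alpha+1)y}-1-(\alpha+1)y)$ for $y\ge0$. We apply \eqref{eq:growth} with $\rho=r/4$ and $\theta=\alpha(r)+1\le2\alpha(r)$ and obtain
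\[
\int y^2e^{\alpha(r)y_+}|\mu|(dy)\le\int y^2|\mu|(dy)+2Ce^{r\alpha(r)} .
\]
So \eqref{eq:keyhyp} holds with $M$ independent of $\Theta$. As $\Theta\to\infty$, we have $J\to\infty$ by Assumption \ref{H1}. Lemma \ref{lem:key} with $\xi=0$ gives $\mu=0$ on $(0,\infty)$. Reflection gives the same on $(-\infty,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Since $N_\tau(|y|>r)\le\tau\,\nu(|y|>e^{-\tau\|A\|}r)$, the measure $N_\tau$ satisfies Assumption \ref{H1}.

(i) By Lemma \ref{lem:cum}, $p_{t_2}$ is light, hence so is $\tilde\nu$, and $\psi_{N_\tau}-\psi_{\tilde N_\tau}=O(1+|\theta|^2)$. Proposition \ref{prop:rigid} gives $N_\tau=\tilde N_\tau$. Now $\psi_{N_\tau}$ is the image of $\psi_\nu$ under the map
\begin{equation}\label{eq:avg}
f\longmapsto\int_0^\tau f(e^{uA}\,\cdot)\,du .
\end{equation}
In coordinates that diagonalize $A$, this map multiplies each Taylor coefficient by a positive number. So it is injective on entire functions, and $\nu=\tilde\nu$. If $\sigma,\tilde\sigma$ are constant, the image of $|\sigma^\top\theta|^2-|\tilde\sigma^\top\theta|^2$ under \eqref{eq:avg} is then a quadratic form of size $O(|\theta|)$. It vanishes, so $\sigma\sigma^\top=\tilde\sigma\tilde\sigma^\top$.

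(ii) Take $t_1=0$ in Lemma \ref{lem:cum}. The terms $\Lambda_0$ and $\tilde\Lambda_0$ are absorbed in the error, so $N_T=\tilde N_T$ as before. This step does not use $A=\tilde A$. We conclude by the injectivity of \eqref{eq:avg}.

(iii) Let the times be $t_1,t_1+\tau,t_1+2\tau$. By the previous step, $N_t=\tilde N_t$ at each of them. The two increments of $\int yy^\top N_t(dy)$ are
\[
S=\int_{t_1}^{t_1+\tau}e^{uA}\Big(\int yy^\top\nu(dy)\Big)e^{uA}du\qquad\text{and}\qquad e^{\tau A}Se^{\tau A},
\]
and $S$ is positive definite. Thus $e^{\tau A}Se^{\tau A}=e^{\tau\tilde A}Se^{\tau\tilde A}$. The positive definite matrices $S^{1/2}e^{\tau A}S^{1/2}$ and $S^{1/2}e^{\tau\tilde A}S^{1/2}$ therefore have equal squares and are equal. Hence $A=\tilde A$, and (i) applies.

(iv) Apply It\^o's formula to $f\in C_c^2$ in both models, take expectations and subtract. The terms with $b^0$ cancel. Using a countable dense family of $f$, we find one time $t$ in the interval such that for all $f\in C_c^2$,
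\begin{equation}\label{eq:weak}
\int(\mathcal A_\nu f-\mathcal A_{\tilde\nu}f)\,dp_t=\int\big(\beta\cdot\nabla f+\tfrac12\operatorname{tr}(S\nabla^2f)\big)\,dp_t .
\end{equation}
Here $\beta(x)=\E[\tilde b_t\mid\tilde X_t=x]-\E[b_t\mid X_t=x]$, and $S(x)$ is defined in the same way from $\tilde\sigma_t\tilde\sigma_t^\top$ and $\sigma_t\sigma_t^\top$. Both are bounded.

By cutoff, \eqref{eq:weak} extends to $C_b^2$, and so to $f_m(x)=e^{\theta\cdot x}/(1+e^{\theta\cdot x}/m)$. These functions increase to $e^{\theta\cdot x}$, and their first two derivatives are bounded by $C_\theta e^{\theta\cdot x}$. The term $\iint_{|y|>1}f_m(x+y)\tilde\nu(dy)p_t(dx)$ converges monotonically, and all other terms have finite limits by dominated convergence. Hence $\tilde\nu$ is light and
\[
\psi_\nu(\theta)-\psi_{\tilde\nu}(\theta)=\frac12\int\theta^\top S(x)\theta\;e^{\theta\cdot x-\Lambda_t(\theta)}p_t(dx)+O(|\theta|).
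\]
Proposition \ref{prop:rigid} gives $\nu=\tilde\nu$. If $S$ is constant, then $\theta^\top S\theta=O(|\theta|)$, so $S=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:joint}]
Theorem \ref{thm:unique}(iii) identifies $\nu$, $\sigma\sigma^\top$ and $A$. So $U=V-\tilde V$ has a bounded gradient. The rest is the usual argument for known noise; compare \cite{LZKS}. It\^o's formula and continuity in $t$ give $\int\nabla f\cdot\nabla U(t,\cdot)\,dp_t=0$ for all $t\in(t_1,t_2)$ and $f\in C_c^2$, and by mollification for $f\in C_c^1$. Take $f=\chi(\cdot/m)U(t,\cdot)$, with a cutoff $\chi$ equal to one near $0$. These functions have uniformly bounded gradients, so $m\to\infty$ gives $\int|\nabla U|^2dp_t=0$. By Girsanov's theorem, $p_t$ is equivalent to a law with a nondegenerate Gaussian factor. It therefore has full support, and $\nabla U=0$.
\end{proof}

\subsection{Proof of non-uniqueness}\label{sec:non}
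We need a field $k$ for which \eqref{eq:fake} is bounded. The Laplace transform of the chirp $e^{i\tau|y|^2}$ is formally a multiple of $e^{iz\cdot z/(4\tau)}$, which is bounded for both real and imaginary $z$. We superpose chirps so that the result fits under $\phi$. The next three lemmas are proved in Appendix \ref{app:non}.

\begin{lemma}[Chirps]\label{lem:chirp}
Let $0<y_*<r_0$. Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing and zero on $[0,r_0)$, and let $1+\int_{r_0}^\infty W(r)r^{-3}dr\le J<\infty$. There is a real smooth radial function $h$ on $\R^d$, which with its derivatives decays faster than every exponential, such that
\begin{itemize}
\item[(a)] $|\nabla^jh(y)|\le C_jJ^je^{-W(|y|)}$ for all $y$ and $j\ge0$;
\item[(b)] $|\Delta h(y)|\ge cJ^2$ when $|y|=y_*$;
\item[(c)] $\big|\int e^{(\theta+i\xi)\cdot y}\nabla h(y)\,dy\big|\le CJ^2(1+|\xi|)e^{|\theta||\xi|}$ for all $\theta,\xi\in\R^d$.
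\end{itemize}
The constants depend only on $d,y_*,r_0$ and $j$.
\end{lemma}

For $v,\lambda,\rho>0$, let $\gamma_{v,\lambda,\rho}$ be the centered infinitely divisible law with Gaussian covariance $vI_d$ and L\'evy density $\lambda\mathbf 1_{\{|y|\le\rho\}}$. A law with this factor has a smooth positive density, which we denote by the same letter as the law.

\begin{lemma}[Domination]\label{lem:dom}
Let $k$ be a continuous field that decays faster than every exponential, and suppose that $|\int e^{(\theta+i\xi)\cdot y}k(y)dy|\le M(1+|\xi|)e^{|\theta||\xi|}$ for all $\theta,\xi\in\R^d$. If $\gamma_{v,\lambda,\rho}$ is a factor of $q$, then $|k*q|\le CMq$ on $\R^d$, with $C=C(d,v,\lambda,\rho)$.
\end{lemma}

The last lemma passes from the Fokker--Planck equation, written in Fourier variables, to the SDE.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\kappa\in\{0,1\}$. For $t\in[0,T]$, let $q_t$ be probability measures and let $\jj_t$ be jointly measurable vector fields that are bounded in $L^1$. Suppose that, with $\xi_t=e^{\kappa t}\xi$,
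\begin{equation}\label{eq:FP}
\widehat q_t(\xi_t)=\widehat q_0(\xi)+\int_0^t\Big[\tilde\Psi(\xi_u)\widehat q_u(\xi_u)+i\xi_u\cdot\widehat{\jj}_u(\xi_u)\Big]du
\end{equation}
for all $t$ and $\xi$. Let $\beta$ be bounded, and let $\tilde X$ solve $d\tilde X_t=(-\kappa\tilde X_t+\beta(t,\tilde X_t))dt+dB_t+d\tilde L_t$ with initial law $q_0$. Then
\[
\sup_{t\le T}\|\tilde p_t-q_t\|\le C\sup_{t\le T}\|\jj_t-\beta(t,\cdot)q_t\|,
\]
where $C$ depends only on $d$, $T$ and a bound on $|\beta|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:non}]
Apply Lemma \ref{lem:chirp} with $y_*=1/2$, $r_0=1$ and $W=\log_+(1/\phi)$ on $[1,\infty)$. Put $k=\delta\nabla h$ and $\mu=\dv k$. By (b), $\mu\ne0$. By (a), $|\mu(y)|\le\phi(|y|)/2$ if $\delta>0$ is small. So $\tilde\nu=\nu+\mu\,dy$ is a L\'evy measure. Since $\mu$ is even and has integral zero,
\begin{equation}\label{eq:Psi}
\tilde\Psi=\Psi+\widehat\mu,\qquad\widehat\mu(\xi)=-i\xi\cdot\widehat k(\xi).
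\end{equation}

(i) Choose a smooth $\eta$ with $0\le\eta(t)\le t$, such that $\eta(t)=t$ for $t\le t_0/2$ and $\eta(t)=0$ for $t\ge t_0$. Define
\begin{equation}\label{eq:q}
\widehat q_t=\widehat p_0\exp\big(t\Psi+\eta(t)\widehat\mu\big),\qquad\jj_t=(1-\eta'(t))\,k*q_t .
\end{equation}
Then $q_t$ is the convolution of $p_0$ with an infinitely divisible law whose Gaussian covariance is $tI_d$ and whose L\'evy measure is $t\nu+\eta(t)\mu\ge t\nu/2$. We have $q_t=p_t$ for $t\ge t_0$. By \eqref{eq:Psi}, equation \eqref{eq:FP} holds with $\kappa=0$.

For $t\le t_0/2$ we have $\jj_t=0$, and we set $\beta=0$. For $t\ge t_0/2$ the law $q_t$ has the factor $\gamma_{t_0/2,\,t_0\phi(1)/4,\,1}$, which does not depend on $t$ or $\delta$. By (c) and Lemma \ref{lem:dom}, the field $\beta=\jj_t/q_t$ satisfies $|\beta|\le C\delta$, which is at most $\varepsilon$ for small $\delta$. It is smooth in $(t,x)$, because $|\widehat q_t(\xi)|\le e^{-t|\xi|^2/2}$ and $q_t>0$ for $t>0$. The equation for $\tilde X$ thus has a unique strong solution, and Lemma \ref{lem:comp} gives $\tilde p_t=q_t$ for all $t$.

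(ii) The stationary law is given by $\widehat\pi(\xi)=\exp\int_0^\infty\Psi(e^{-u}\xi)\,du$ \cite[Theorem 17.5]{Sato}. It is infinitely divisible with Gaussian covariance $I_d/2$, and its L\'evy measure is at least $\int_0^1(e^{-u})_\#\nu\,du\ge\phi(e|y|)\,dy$. So it has the factor $\gamma_{1/2,\,\phi(e),\,1}$, and $\beta=k*\pi/\pi$ is smooth with $|\beta|\le C\delta\le\varepsilon$. Since $\frac d{dt}\widehat\pi(e^t\xi)=\Psi(e^t\xi)\widehat\pi(e^t\xi)$, equation \eqref{eq:FP} holds with $\kappa=1$, $q_t=\pi$ and $\jj_t=k*\pi$. Lemma \ref{lem:comp} finishes the proof.
\end{proof}

\begin{remark}[The initial law]
The conditions on the tails of the marginals in Theorem \ref{thm:unique} cannot be dropped. If $p_0(x)\propto e^{-\sqrt{1+|x|^2}}$, then $|k*p_0|\le C_kp_0$ for every $k\in C_c^\infty$. The proof of Theorem \ref{thm:non}(i) then works with $\eta=0$ and a compactly supported $h$. It gives non-uniqueness for every $\nu$ with a density bounded below near the origin, even if the jumps are bounded.
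\end{remark}

\section{Minimax rates from sample ensembles}\label{sec:rate}
\subsection{Main results}
Let $d=1$ and $b^0=0$. Fix $s,R,\varepsilon>0$, $K\ge1$, $0<t_0\le T$ and a compact interval $I\subset(0,R)$. As in \cite{YLGWD}, the L\'evy density is even and is estimated away from the origin. We describe its tail by an envelope $e^{-Q}$.

\begin{assumption}[Envelope]\label{H3}
$Q(r)=ra(r)$, where $a:[0,\infty)\to[0,\infty]$ is nondecreasing, $a(R)<\infty$, and $a(r)\to\infty$ as $r\to\infty$.
\end{assumption}

Let $\Phi$ be the set of even functions with $0\le\phi(y)\le Ke^{-Q(|y|)}$ and H\"older norm $\|\phi\|_{C^s(0,R)}\le K$. Let $\mathcal M$ be the set of models with L\'evy density in $\Phi$ and with $|X_0|\le K$, $|b_t|\le\varepsilon$, $|\sigma_t|\le K$. The data are $n$ independent variables $Y_i\sim p_{t_i}$, at deterministic times $t_i\in[t_0,T]$ that the statistician may choose. Define
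\[
\mathcal R_n=\inf_{t_1,\dots,t_n}\ \inf_{\phi_n^\star}\ \sup_{\mathcal M}\ \E\sup_I|\phi_n^\star-\phi|,
\qquad
\Xi_n=\int_R^\infty\frac{\min\{Q(r),\log\log n\}}{r^3}\,dr,
\]
where $\phi_n^\star$ ranges over all estimators.

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumption \ref{H3}, there are $c,C>0$ such that for all large $n$,
\[
c\,\Xi_n^{-s}\le\mathcal R_n\le C\,\Xi_n^{-s}.
\]
The upper bound is attained with all $t_i=T$. The lower bound holds already for the models in $\mathcal M$ with $X_0=0$, $\sigma=1$ and $b_t=\beta(t,X_t)$.
\end{theorem}

In particular, uniformly consistent estimation over $\mathcal M$ is possible exactly when $\int_R^\infty Q(r)r^{-3}dr=\infty$. Table \ref{tab:rates} lists the main cases.

\begin{table}[H]
\centering
\caption{Minimax rates given by Theorem \ref{thm:rate}}\label{tab:rates}
\begin{tabular}{ll}
\toprule
Tail envelope & Order of $\mathcal R_n$\\
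\midrule
compact support & $(\log\log n)^{-s}$\\
$e^{-|y|^p}$, $p>2$ & $(\log\log n)^{-s(1-2/p)}$\\
$e^{-y^2}$ & $(\log\log\log n)^{-s}$\\
$e^{-|y|^p}$, $1<p<2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The cost of an unknown drift]
If $X_0=0$, $b=0$ and $\sigma=1$ are known, a snapshot is a sample of increments of a L\'evy process, and the rates are powers of $\log n$ \cite{NR09,Gug09}. Theorem \ref{thm:rate} holds for every fixed $\varepsilon>0$. Thus any time-dependent uncertainty in the drift, however small, raises the sample size needed for accuracy $\delta$ to $\exp\exp(c\delta^{-1/s})$, even for bounded jumps. More observation times in $[t_0,T]$ do not improve the rate.
\end{remark}

Both proofs use the scales
\[
\ell=\log\log n,\qquad R_n=\sup\{r:Q(r)\le\ell\},\qquad\theta_n=\ell/R_n,\qquad a_n=\min\{a,\theta_n\}.
\]
By monotonicity, $a_n=a$ on $[0,R_n)$ and $a_n=\theta_n$ on $(R_n,\infty)$. We have $\theta_n\to\infty$. This is clear if $R_n$ stays bounded, and otherwise it follows from $\theta_n\ge a(R_n/2)$. For large $n$, therefore, $Q(R)\le\ell$ and $R\le R_n\le\ell$. Splitting the integrals at $R_n$ gives
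\begin{equation}\label{eq:Xi}
c\le\Xi_n\le\int_R^\infty\frac{a_n(r)}{r^2}\,dr\le2\,\Xi_n\le C\ell .
\end{equation}

\subsection{The estimator and proof of the upper bound}
Take all $t_i=T$. By Lemma \ref{lem:cum}, there is $C_*=C_*(K,\varepsilon,T)$ such that $|\Lambda_T(\theta)-T\psi_\phi(\theta)|\le C_*(1+\theta^2)$ on $\mathcal M$. Let $\Lambda_n^\star(\theta)=\log(n^{-1}\sum_ie^{\theta Y_i})$. The estimator is an element of $\Phi$ that satisfies the linear constraints
\begin{equation}\label{eq:est}
|\Lambda_n^\star(\theta)-T\psi_{\phi_n^\star}(\theta)|\le(C_*+2)(1+\theta^2),\qquad0\le\theta\le\theta_n/8 .
\end{equation}
For measurability we take the first such element in a fixed sequence that is $L^1$-dense in $\Phi$, and $\phi_n^\star=0$ if there is none.

\emph{Step 1: sampling error.} For $|\theta|\le\theta_n/2$,
\[
0\le\psi_\phi(\theta)\le K\int e^{|\theta y|-Q(|y|)}dy\le2K\big(R_ne^{\ell/2}+2/\theta_n\big)\le C\ell\sqrt{\log n}.
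\]
So $|\Lambda_T|=o(\log n)$ on this range, uniformly over $\mathcal M$. Since $\Lambda_n^\star(0)=\Lambda_T(0)$, we obtain
\[
\E\sup_{[0,\theta_n/8]}\big|e^{\Lambda_n^\star}-e^{\Lambda_T}\big|
\le n^{-1/2}\int_0^{\theta_n/8}\big(\E Y_1^2e^{2\theta Y_1}\big)^{1/2}d\theta\le n^{-1/2+o(1)} .
\]
Also $e^{\Lambda_T}\ge n^{-o(1)}$ there. By Markov's inequality, with probability at least $1-n^{-1/3}$ we have $|\Lambda_n^\star-\Lambda_T|\le1$ on $[0,\theta_n/8]$. The complementary event contributes at most $Kn^{-1/3}\le C\,\Xi_n^{-s}$ to the risk.

\emph{Step 2: reconstruction error.} On the good event, the true $\phi$ satisfies \eqref{eq:est} with $C_*+1$ in place of $C_*+2$. Convergence in $L^1$ within $\Phi$ implies locally uniform convergence of $\psi$, so some element of the dense sequence satisfies \eqref{eq:est}. Then $\mu=\phi_n^\star-\phi$ obeys $|\psi_\mu(\theta)|\le C(1+\theta)^2$ on $[0,\theta_n/8]$.

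Take $\Theta=\theta_n/8$ and $\alpha=a_n/8$. Since $\alpha(r)y\le Q(y)/8$ for $y\ge r$,
\[
\int y^2e^{\alpha(r)y_+}|\mu(y)|\,dy\le Ke^{r\alpha(r)}\int y^2e^{-7Q(|y|)/8}dy .
\]
So \eqref{eq:keyhyp} holds with $M$ independent of $n$, and $J\ge\Xi_n/8$ by \eqref{eq:Xi}. If $J<1$, the bound $|\mu|\le K$ suffices. Otherwise take $\chi\in C_c^\infty(0,R)$ with $\chi=1$ on $I$, and put $f=\chi\mu$. Then $\|f\|_{C^s(\R)}\le C$, and Lemma \ref{lem:key} gives $|\widehat f(\xi)|\le CJ^{-s-1}$ for $|\xi|\le cJ$.

Let $\omega$ be a Schwartz function such that $\widehat\omega$ is supported in $[-c,c]$ and equals one near $0$, and put $\omega_J=J\omega(J\,\cdot)$. Fourier inversion gives $\|f*\omega_J\|_\infty\le CJ^{-s}$. All moments of $\omega$ of positive order vanish, so Taylor's formula gives $\|f-f*\omega_J\|_\infty\le CJ^{-s}$. Hence $\sup_I|\mu|\le C\,\Xi_n^{-s}$. \qed

\subsection{Proof of the lower bound}
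We use Le Cam's two-point method \cite{Tsy}. The alternative is a chirp, cut off at $R_n$ so that it fits under the envelope. The main task is to show that the cutoff is invisible in $n$ samples. All constants below are independent of $n$ and of the small parameter $\delta\in(0,1)$.

\emph{Step 1: the two densities.} Fix $y_*\in I$ and $r_0\in(y_*,R)$, and put $D_0=R/r_0$ and $D=4(2+D_0)$. Let
\[
W(r)=Dr\,a_n(2D_0r)\quad(r\ge r_0),\qquad W(r)=0\quad(r<r_0).
\]
By \eqref{eq:Xi}, Lemma \ref{lem:chirp} applies with $J=C\,\Xi_n$ and gives a function $h$. Fix an even $\chi\in C_c^\infty(-1,1)$ that equals one on $[-1/D_0,1/D_0]$, and put $\chi_n=\chi(\cdot/R_n)$. Define
\[
k=\delta J^{-s-2}(\chi_nh)',\qquad\mu=k',\qquad\phi_0(y)=\tfrac K2e^{-Q(\max\{|y|,R\})},\qquad\phi_1=\phi_0+\mu .
\]
By (a), $|\mu^{(j)}|\le C_j\delta J^{j-s}$, so $\|\mu\|_{C^s}\le C\delta$ by interpolation. Also $|\mu(y)|\le C\delta e^{-W(|y|)}\mathbf 1_{\{|y|<R_n\}}$, and $W\ge Q$ on $[R,R_n)$. For small $\delta$, therefore, $|\mu|\le\phi_0/2$ and $\phi_0,\phi_1\in\Phi$. Since $\chi_n=1$ on $[-r_0,r_0]$, property (b) gives
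\begin{equation}\label{eq:sep}
|\phi_1(y_*)-\phi_0(y_*)|\ge c\delta\,\Xi_n^{-s}.
\end{equation}

The first model is $X=B+L$, with L\'evy density $\phi_0$. Define $q_t$ and $\jj_t$ by \eqref{eq:q}, with $\widehat p_0=1$. As in Section \ref{sec:non}, equation \eqref{eq:FP} holds with $\kappa=0$ and $\tilde\nu=\phi_1dy$. Moreover $q_t=p_t$ for $t\ge t_0$, and $\jj_t=0$ for $t\le t_0/2$.

\emph{Step 2: the flux is almost dominated.} We claim that for $t\ge t_0/2$,
\begin{equation}\label{eq:almost}
|k*q_t|\le C\delta\,q_t+e_t,\qquad\text{where }e_t\ge0\text{ and }\|e_t\|\le Cn^{-2}.
\end{equation}
Write $k=k_1-k_2$ with $k_1=\delta J^{-s-2}h'$. The L\'evy density of $q_t$ is at least $t_0\phi_0/4$. So $q_t$ has the factor $\gamma_{t_0/2,\,t_0\phi_0(0)/4,\,R}$, and Lemma \ref{lem:dom} gives $|k_1*q_t|\le C\delta q_t$.

The remainder $k_2=\delta J^{-s-2}((1-\chi_n)h)'$ vanishes for $|y|\le R_n/D_0$. Elsewhere $W(|y|)=D\theta_n|y|$, so
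\begin{equation}\label{eq:k2}
|k_2(y)|\le C\delta\,e^{-D\ell|y|/R_n}\,\mathbf 1_{\{|y|\ge R_n/D_0\}} .
\end{equation}
Let $U$ be the uniform density on $(-R_n,R_n)$. Put $\lambda=e^{-2\ell}$ and $m=\lceil2\log n\rceil\le3e^\ell$. On $(-R_n,R_n)$ we have $\phi_0\ge Ke^{-\ell}/2$, so $t_0\phi_0/4\ge\lambda U$ for large $n$. Thus $q_t$ also has the factor
\[
\Pi=e^{-\lambda}\sum_{i\ge0}\frac{\lambda^i}{i!}U^{*i}.
\]
For $|y|\le jR_n/2$ we have $U^{*j}(y)\ge4^{-j}/R_n$. To see this, restrict the $i$-th partial sum in the convolution integral to lie within $R_n/4$ of $iy/j$, for each $i<j$. Given $|y|\ge R_n/D_0$, take $j=\lceil2|y|/R_n\rceil\le(2+D_0)|y|/R_n$. For large $n$,
\[
\Big(\frac\lambda{2m}\Big)^jU^{*j}(y)\ge\frac1\ell\Big(\frac{e^{-3\ell}}{24}\Big)^j\ge e^{-4\ell j}\ge e^{-D\ell|y|/R_n}.
\]
With \eqref{eq:k2} this gives $|k_2|\le C\delta\sum_{j\ge1}(\lambda/2m)^jU^{*j}$, and hence
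\[
|k_2|*\Pi\le C\delta\sum_{j\ge1}2^{-j}\,e^{-\lambda}\sum_{i\ge0}\frac{\lambda^{i+j}}{i!\,m^j}\,U^{*(i+j)} .
\]
If $i+j\le m$, then $i!\,m^j\ge(i+j)!$, so these terms sum to at most $C\delta\,\Pi$. The other terms have total mass at most $C\lambda^m\le Cn^{-2}$. Convolving with the remaining factor of $q_t$ proves \eqref{eq:almost}.

\emph{Step 3: the second model.} By \eqref{eq:almost}, we can fix $\delta$ so small that $|\jj_t|\le\varepsilon q_t+Ce_t$ for $t\ge t_0/2$. Let $\beta$ be $\jj_t/q_t$ truncated to $[-\varepsilon,\varepsilon]$, with $\beta=0$ for $t\le t_0/2$. This drift is locally Lipschitz, and $\|\jj_t-\beta(t,\cdot)q_t\|\le Cn^{-2}$. The model with drift $\beta$, $\tilde\sigma=1$, $\tilde X_0=0$ and L\'evy density $\phi_1$ belongs to $\mathcal M$.

By Lemma \ref{lem:comp}, $\|\tilde p_t-p_t\|\le Cn^{-2}$ for all $t\in[t_0,T]$. Whatever the times $t_i$, the two laws of the sample are therefore within $C/n$ in total variation. By \eqref{eq:sep}, every estimator has risk at least $c\,\Xi_n^{-s}(1-C/n)$ in one of the two models. This completes the proof of Theorem \ref{thm:rate}. \qed

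\section{Conclusion}\label{sec:concl}
When the drift and the diffusion are unknown and bounded, one logarithmic integral of the tail governs what snapshots reveal about the jumps. For regular radial densities and sub-Gaussian initial laws, its divergence is equivalent to identifiability. In dimension one, its value when capped at $\log\log n$ gives the minimax rate.

For the regression approach of \cite{YLGWD} this has two consequences. With bounded jumps and light marginals, exact density data determine the L\'evy measure even if the local coefficients are known only up to bounded errors. With samples, however, a bound on these errors alone gives a rate too slow for practical use, so structural information on the drift is essential.

Outside equilibrium, our counterexamples and our lower bound use time-dependent drifts. They do not decide what can be learned from a non-stationary flow when the coefficients are known to be autonomous. Also, a state-dependent diffusion is allowed here as a nuisance but is not recovered.

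\appendix
\section{Appendix: technical results and proofs}\label{app}
\subsection{Proofs of the lemmas for uniqueness}\label{app:unique}

\begin{proof}[Proof of Lemma \ref{lem:cum} (Cumulants)]
Variation of constants gives
\[
X_{t_2}-e^{\tau A}X_{t_1}=\int_{t_1}^{t_2}e^{(t_2-u)A}\big(b_u\,du+\sigma_u\,dB_u+dL_u\big).
\]
The first two integrals have light laws, and sums of light variables are light by H\"older's inequality. The third integral is infinitely divisible with L\'evy measure $N_\tau$. Such a law is light exactly when its L\'evy measure is light \cite[Theorem 25.3]{Sato}, and $N_\tau$ is light exactly when $\nu$ is. This proves the first claim.

Now let $\nu$ be light. Center $L$ by moving $\E L_1$ into $b$, and put $\theta_u=e^{(t_2-u)A}\theta$. By It\^o's formula,
\[
Z_t^\theta=\exp\Big\{\int_{t_1}^t\theta_u\cdot(\sigma_u\,dB_u+dL_u)-\int_{t_1}^t\Big(\tfrac12|\sigma_u^\top\theta_u|^2+\psi_\nu(\theta_u)\Big)du\Big\}
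\]
is a positive local martingale, hence a supermartingale. Since $(Z^\theta)^2\le C_\theta Z^{2\theta}$ on $[t_1,t_2]$, its stopped values are bounded in $L^2$, so it is a martingale. We have
\[
e^{\theta\cdot X_{t_2}}=e^{\theta_{t_1}\cdot X_{t_1}}\,Z_{t_2}^\theta\,\exp\Big\{\psi_{N_\tau}(\theta)+\int_{t_1}^{t_2}\Big(\theta_u\cdot b_u+\tfrac12|\sigma_u^\top\theta_u|^2\Big)du\Big\}.
\]
Bound the last integral above and below by deterministic quantities, and take expectations using $\E[Z_{t_2}^\theta\mid\mathcal F_{t_1}]=1$. Both forms of \eqref{eq:cum} follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key} (Low frequencies)]
\emph{Step 1: a bounded analytic function in a quadrant.} Put $F(z)=\psi_\mu(z)/(1+z)^4$. For $\operatorname{Re}z=x\ge0$ we have $|e^{zy}-1-zy|\le\frac12|z|^2y^2e^{xy_+}$ and $|z|\le|1+z|$. So \eqref{eq:keyhyp} gives
\begin{align}
|F(z)|&\le M|1+z|^{-2}&&\text{on }i\R\text{ and on }[0,\Theta],\label{eq:F1}\\
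|F(z)|&\le Me^{r\alpha(r)}|1+z|^{-2}&&\text{for }0\le\operatorname{Re}z\le\alpha(r),\ r\ge R.\label{eq:F2}
\end{align}
Integrate $F(z)e^{-zw}$ along the path that runs from $-i\infty$ to $0$ and then to $\Theta$:
\[
g(w)=i\int_0^\infty F(-i\zeta)e^{i\zeta w}d\zeta+\int_0^\Theta F(x)e^{-xw}dx .
\]
By \eqref{eq:F1}, $g$ is continuous on the quadrant $\{\operatorname{Re}w\ge0,\operatorname{Im}w\ge0\}$ and holomorphic inside it, and $|g|\le3M$.

Since $F$ is real on $[0,\infty)$, we have $\operatorname{Im}g(y)=\frac12\int_\R F(-i\zeta)e^{i\zeta y}d\zeta$ for $y>0$. For a test function $f$, Fourier inversion gives
\[
\frac1{2\pi}\int\psi_\mu(-i\zeta)\widehat f(\zeta)\,d\zeta=\int\big(f(y)-f(0)-yf'(0)\big)\mu(dy).
\]
Therefore, in the sense of distributions,
\begin{equation}\label{eq:mug}
(1-\partial_y)^4\operatorname{Im}g=\pi\mu\qquad\text{on }(0,\infty).
\end{equation}

\emph{Step 2: decay on the real axis.} Let $w=2r$ with $r\ge R$. By \eqref{eq:F2} and Cauchy's theorem, we may use instead the path that runs from $\alpha(r)-i\infty$ to $\alpha(r)$ and then to $\Theta$. On it $|e^{-zw}|\le e^{-2r\alpha(r)}$. Using \eqref{eq:F2} on the vertical part and \eqref{eq:F1} on the horizontal part, we get
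\begin{equation}\label{eq:gdecay}
|g(2r)|\le3Me^{-r\alpha(r)} .
\end{equation}

\emph{Step 3: decay inside the quadrant.} If $G$ is bounded and holomorphic in the upper half-plane and continuous up to the real axis, then $\log|G|$ is at most the Poisson integral of its boundary values \cite[Chapter III]{Koo}. Apply this to $G(\zeta)=g(\sqrt\zeta)/(3M)$. Use \eqref{eq:gdecay} at the boundary points $4r^2$, $r\ge R$, and $|G|\le1$ elsewhere. This gives
\[
\log\frac{|g(w)|}{3M}\le-\frac8\pi\int_R^\infty\frac{\operatorname{Im}(w^2)\,r^2\alpha(r)}{|w^2-4r^2|^2}\,dr .
\]
Let $w=y+iv$ with $y\in\operatorname{supp}\chi$ and $0<v\le1$. Then $\operatorname{Im}(w^2)=2yv$ and $|w^2-4r^2|\le Cr^2$. So there is $c=c(\chi,R)>0$ with
\begin{equation}\label{eq:ginside}
|g(y+iv)|\le3Me^{-2cJv}.
\end{equation}

\emph{Step 4: Fourier coefficients.} Let $f$ be $\chi$ or one of its first four derivatives, and let $N=m+3$. Take a smooth $\omega$ that equals one near $0$ and vanishes on $[1,\infty)$. The almost analytic extension
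\[
f^\sharp(y+iv)=\omega(v)\sum_{j\le N}f^{(j)}(y)\frac{(iv)^j}{j!}
\]
satisfies $|\bar\partial f^\sharp|\le Cv^N$ for $v\ge0$. For $|\xi|\le cJ$, Green's formula and \eqref{eq:ginside} give
\[
\Big|\int fg\,e^{i\xi y}dy\Big|=2\Big|\iint_{v>0}\bar\partial f^\sharp(w)\,g(w)e^{i\xi w}\,dy\,dv\Big|\le CM\int_0^1v^Ne^{-cJv}dv\le CMJ^{-m-4}.
\]
Replacing $\xi$ by $-\xi$ and conjugating, we get the same bound for $\bar g$, and hence for $\operatorname{Im}g$. Finally, by \eqref{eq:mug},
\[
\pi\int\chi e^{i\xi y}d\mu=\sum_{j=0}^4\binom4j(1+i\xi)^{4-j}\int\chi^{(j)}(y)\,\operatorname{Im}g(y)\,e^{i\xi y}dy .
\]
Since $|1+i\xi|\le CJ$, the lemma follows.
\end{proof}

\subsection{Proofs of the lemmas for non-uniqueness}\label{app:non}

\begin{proof}[Proof of Lemma \ref{lem:chirp} (Chirps)]
Define a nondecreasing function $w$ on $[0,\infty)$ by $w(r^2-y_*^2)=2W(r)+2r^{3/2}$ for $r\ge r_0$, and $w=0$ on $[0,r_0^2-y_*^2)$. For $j\ge1$ put $u_j=\inf\{u:w(u)\ge j\}$. Then
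\[
\sum_{j\ge1}\frac1{u_j}=\int_0^\infty\frac{\lfloor w(u)\rfloor}{u^2}\,du\le CJ .
\]
Choose $\Omega=C'J$ with $\Omega\ge\max\{1,e\sum_j1/u_j\}$. Following Ingham \cite{Ing34}, set
\[
G(u)=\prod_{j\ge1}\frac{\sin(eu/u_j)}{eu/u_j}.
\]
This is the characteristic function of a symmetric law on $[-\Omega,\Omega]$. Each factor with $j\le w(|u|)$ has modulus at most $1/e$, so $|G(u)|\le e^{1-w(|u|)}$. Define
\[
g(u)=G(u-y_*^2)\cos\big(2\Omega(u-y_*^2)\big),\qquad h(y)=g(|y|^2).
\]

The function $g(y_*^2+\cdot)$ is the characteristic function of a symmetric law on $\{\Omega\le|\tau|\le3\Omega\}$. Hence $|g^{(j)}|\le(3\Omega)^j$, $g'(y_*^2)=0$ and $|g''(y_*^2)|\ge\Omega^2$. Since $\Delta h=4|y|^2g''+2d\,g'$, this proves (b).

For $r\ge r_0$ we have $|g|\le e^{1-2W(r)-2r^{3/2}}$ on $[r^2,\infty)$. The Landau--Kolmogorov inequality $\|g^{(j)}\|_\infty^2\le C_j\|g\|_\infty\|g^{(2j)}\|_\infty$ on this half-line gives
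\[
|g^{(j)}(r^2)|\le C_j\Omega^je^{-W(r)-r^{3/2}} .
\]
The chain rule adds only polynomial factors in $r$. This proves (a) and the decay of $h$ and its derivatives.

For (c), write $g(u)=\int\varrho(\tau)e^{i\tau u}d\tau$. The function $\varrho$ is smooth and supported in $\{\Omega\le|\tau|\le3\Omega\}$. Moreover $|\varrho|+|\varrho'|\le\int(1+|u|)|g(u)|\,du\le C$, because of the term $2r^{3/2}$ in $w$. The Fourier transform of the tempered distribution $e^{i\tau|y|^2}$ is $(\pi i/\tau)^{d/2}e^{-i|\xi|^2/(4\tau)}$, with the principal branch. Hence
\[
H(z):=\int e^{z\cdot y}h(y)\,dy=\int\varrho(\tau)\Big(\frac{\pi i}\tau\Big)^{d/2}e^{iz\cdot z/(4\tau)}d\tau
\]
for $z\in i\R^d$. Both sides are entire, so this holds on $\mathbb C^d$.

For $z=\theta+i\xi$, the last exponential has modulus $e^{-\theta\cdot\xi/(2\tau)}\le e^{|\theta||\xi|}$. Thus $|H(z)|\le C\Omega e^{|\theta||\xi|}$. Using $(z\cdot z)\,e^{iz\cdot z/(4\tau)}=4i\tau^2\partial_\tau e^{iz\cdot z/(4\tau)}$ and integrating by parts, we also get $|z\cdot z|\,|H(z)|\le C\Omega^3e^{|\theta||\xi|}$. The geometric mean of the two bounds is
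\[
|z\cdot z|^{1/2}|H(z)|\le C\Omega^2e^{|\theta||\xi|}.
\]
Finally, $|z|^2\le|z\cdot z|+2|\xi|^2$, and the integral in (c) equals $-zH(z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom} (Domination)]
The inequality is preserved under convolution with a probability measure, so we may take $q=\gamma_{v,\lambda,\rho}$. Its cumulant function is
\[
\Lambda(z)=\tfrac v2\,z\cdot z+\lambda\int_{|y|\le\rho}(e^{z\cdot y}-1)\,dy .
\]
This function is strongly convex on $\R^d$. So for each $x$ there is $\theta$ with $\nabla\Lambda(\theta)=x$. Put
\[
\varphi_\theta(\xi)=\exp\big(\Lambda(\theta+i\xi)-\Lambda(\theta)-i\xi\cdot\nabla\Lambda(\theta)\big).
\]
Fourier inversion of $e^{\theta\cdot y}q(y)$ and of $e^{\theta\cdot y}(k*q)(y)$ at $y=x$ gives
\begin{equation}\label{eq:ratio}
\frac{|k*q(x)|}{q(x)}\le M\,\frac{\int(1+|\xi|)e^{|\theta||\xi|}|\varphi_\theta(\xi)|\,d\xi}{\int\varphi_\theta(\xi)\,d\xi}.
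\end{equation}
The denominator is positive, and the quotient on the right is continuous in $\theta$. It suffices to show that this quotient tends to one as $|\theta|\to\infty$.

Let $E$ be the ball of radius $\rho/4$ centered at $3\rho\theta/(4|\theta|)$. It lies in $\{|y|\le\rho\}$, and $\theta\cdot y\ge\rho|\theta|/2$ on it. So the Hessian $S=\nabla^2\Lambda(\theta)$ satisfies
\begin{equation}\label{eq:S}
ce^{\rho|\theta|/2}I_d\le S\le Ce^{\rho|\theta|}I_d .
\end{equation}
For $|\xi|\ge1/\rho$ we have $\int_E(1-\cos\xi\cdot y)\,dy\ge|E|-|\widehat{\mathbf 1_E}(\xi)|\ge c$. Hence $|\varphi_\theta(\xi)|\le\exp(-v|\xi|^2/2-ce^{\rho|\theta|/2})$ there. This region contributes at most
\[
C\exp\big(C|\theta|^2-ce^{\rho|\theta|/2}\big)=o\big((\det S)^{-1/2}\big)
\]
to each integral in \eqref{eq:ratio}.

For $|\xi|\le1/\rho$, Taylor's formula for the exponent gives
\[
\big|\log\varphi_\theta(\xi)+\tfrac12\xi^\top S\xi\big|\le\tfrac16\rho|\xi|\,\xi^\top S\xi ,
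\]
and in particular $|\varphi_\theta(\xi)|\le e^{-\xi^\top S\xi/3}$. Substitute $\xi=S^{-1/2}\zeta$. By \eqref{eq:S}, $(1+|\theta|)S^{-1/2}\to0$. Dominated convergence now shows that both integrals are asymptotic to $(2\pi)^{d/2}(\det S)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp} (Comparison)]
It\^o's formula for $e^{i\xi_t\cdot\tilde X_t}$ shows that $\tilde p_t$ satisfies \eqref{eq:FP} with $\beta(t,\cdot)\tilde p_t$ in place of $\jj_t$. Put $m_u=\beta(u,\cdot)\tilde p_u-\jj_u$. Subtract the two identities and solve the resulting linear equation in $t$. This gives
\[
\widehat{\tilde p}_t(\xi)-\widehat q_t(\xi)=\int_0^t\widehat P_{t-u}(\xi)\;ie^{-\kappa(t-u)}\xi\cdot\widehat m_u\big(e^{-\kappa(t-u)}\xi\big)\,du,
\]
where $P_r$ is the law of $\int_0^re^{-\kappa u}\,d(B_u+\tilde L_u)$. For $r\le T$, this law has a Gaussian factor with covariance $e^{-2T}rI_d$, so $\|\nabla P_r\|\le Cr^{-1/2}$. Dilations preserve the total variation norm. Therefore
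\[
\|\tilde p_t-q_t\|\le C\int_0^t(t-u)^{-1/2}\Big(\|\beta\|_\infty\|\tilde p_u-q_u\|+\|\beta(u,\cdot)q_u-\jj_u\|\Big)du .
\]
Iterating this inequality once removes the singularity, and Gronwall's lemma gives the claim.
\end{proof}

\end{document}
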